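\documentclass[onecolumn,journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,bm,cite,tcolorbox}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\vct}[1]{\bm{#1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\KP}{K_{\textup{PCR}}}

\title{Polynomially Coded Regression: A Short Proof of Near-Optimality via Scalar Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the computation of a least-squares gradient by $n$ workers, each holding $r$ linear combinations of $n$ data batches. Li, Mousavi Kalan, Yu, Soltanolkotabi, and Avestimehr showed that their scheme, polynomially coded regression (PCR), has recovery threshold $2\lceil n/r\rceil-1$, which is less than twice the optimum. We give a short, self-contained proof of this theorem. Achievability is the known degree count, written as one identity. For the converse, we replace the rank analysis of the encoding map by a single input with one number per batch, which the workers confuse with zero. Inputs of the same kind show that no decoder, linear or not, lowers the threshold of PCR.
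\end{abstract}

\section{Introduction}

When gradient descent is distributed over many machines, an iteration lasts until the master has heard from enough of them. Redundant storage lets the master ignore the slow machines, or \emph{stragglers}. The number of replies it needs in the worst case is called the \emph{recovery threshold}.

Suppose that there are $n$ workers and $n$ data batches, and that each worker has room for $r$ batches. Gradient coding~\cite{GC} stores the batches uncoded and has threshold $n-r+1$. For least squares, Li et al.~\cite{PCR} encoded the batches themselves. Their scheme, PCR, has threshold $2\lceil n/r\rceil-1$, and they proved that every scheme needs at least $\lceil n/r\rceil$ replies.

PCR rests on the fact that a product of two polynomials of degree below $k$ is determined by $2k-1$ values. This fact was used earlier in secure computation~\cite{BGW} and coded matrix multiplication~\cite{MatDot,Entangled}, and later with orthogonal polynomials~\cite{Ortho} and for Gram matrices~\cite{Gram}. Lagrange coded computing~\cite{LCC} contains PCR as a special case, and its Appendix~J proves the converse by the same rank argument as~\cite{PCR}. The proofs in~\cite{PCR,LCC} are the simplest earlier proofs of the theorem that we know.

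\subsection{Contributions}

We simplify the converse by testing a scheme only on \emph{scalar inputs}, in which batch $i$ carries a single number $c_i$. On such an input the master's task is to find $\sum_i c_i^2$. Fewer than $n/r$ workers hold fewer than $n$ linear forms in $\vct{c}$, so some nonzero $\vct{c}$ looks to them like zero. This is the whole converse. Table~\ref{tab:compare} compares it with the earlier one.

Scalar inputs also supply a step that~\cite{PCR} leaves implicit. The degree count shows that $2\lceil n/r\rceil-1$ replies are enough for PCR, but it does not exclude a decoder that uses fewer. We exclude such a decoder in one paragraph.

The earlier proof is already short, and the gain is correspondingly modest. Our converse is still a dimension count, though a smaller and more direct one. For achievability we have no simpler idea than the degree count of~\cite{PCR,LCC}, and we only condense it.

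\begin{table}[htbp]
\centering
\begin{tabular}{|c|c|c|}
\hline
& converse in \cite{PCR,LCC} & converse in Section~\ref{sec:all}\\ \hline
unknowns & all entries of the data matrix & one number per batch\\ \hline
datasets examined & the whole kernel of the encoding map & two\\ \hline
weight vectors examined & all & one\\ \hline
steps & prove injectivity, then bound the rank from both sides & solve an underdetermined system\\ \hline
\end{tabular}
\vspace{1mm}
\caption{Two proofs that every scheme needs $\lceil n/r\rceil$ replies.}
\label{tab:compare}
\end{table}

\section{Problem setting and main results}

We recall the model of~\cite{PCR} and then state the theorem.

\subsection{Distributed gradient computation}

The feature matrix $\vct{X}=[\vct{X}_0\;\cdots\;\vct{X}_{n-1}]^\top\in\mathbb{R}^{m\times d}$ consists of $n$ batches $\vct{X}_i\in\mathbb{R}^{d\times\frac mn}$. The loss $\frac1m\|\vct{X}\vct{w}-\vct{y}\|^2$ has gradient $\frac2m(\vct{X}^\top\vct{X}\vct{w}-\vct{X}^\top\vct{y})$. Only the first term depends on the weight vector $\vct{w}\in\mathbb{R}^d$, so the task in each iteration is to compute
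\begin{align}
\vct{g}=\vct{X}^\top\vct{X}\vct{w}=\sum_{i=0}^{n-1}\vct{X}_i\vct{X}_i^\top\vct{w}.\label{eq:g}
\end{align}

\subsection{Schemes and their recovery thresholds}

A scheme with load $r$ is specified as follows.
\begin{itemize}
\item \textbf{Encoding.} Worker $j\in\{0,\ldots,n-1\}$ stores the $r$ matrices $\sum_i a_{j,s,i}\vct{X}_i$, $0\le s<r$. The real coefficients $a_{j,s,i}$ do not depend on the data.
\item \textbf{Computation.} Its reply $\vct{f}_j$ is a real vector of any length, given by an arbitrary function of these matrices and $\vct{w}$.
\item \textbf{Decoding.} The master applies a function to the replies that arrive. A set $\cN$ of workers \emph{suffices} if some function of $(\vct{f}_j)_{j\in\cN}$ equals $\vct{g}$ for all $\vct{X}$ and $\vct{w}$.
\end{itemize}

\begin{definition}
The recovery threshold $K_S(r)$ of a scheme $S$ is the least $t\le n$ such that every set of $t$ workers suffices, or $\infty$ if there is no such $t$. The optimal recovery threshold is $K^*(r)=\min_S K_S(r)$.
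\end{definition}

If two inputs with different values of $\vct{g}$ draw the same replies from a set of workers, then neither that set nor any of its subsets suffices. All our lower bounds use this rule.

\begin{tcolorbox}
To prove $K_S(r)>t$, find $t$ workers and two inputs that give the same replies but different values of $\vct{g}$.
\end{tcolorbox}

\subsection{Main result}

\begin{theorem}[Li et al.~\cite{PCR}]\label{thm:main}
For every $r\in\{2,\ldots,n\}$,
\begin{align}
\tfrac12\KP(r)<K^*(r)\le\KP(r)=2\lceil\tfrac nr\rceil-1.\label{eq:main}
\end{align}
\end{theorem}

Throughout, we write $k=\lceil n/r\rceil$. Then $r(k-1)<n$, and since $r\ge2$ this gives $2k-1\le n$. Section~\ref{sec:PCR} defines PCR and proves $\KP(r)\le2k-1$. Section~\ref{sec:converse} proves $K^*(r)\ge k$ and $\KP(r)\ge2k-1$. These three bounds imply~\eqref{eq:main}, because $\frac12(2k-1)<k$, and $K^*(r)\le\KP(r)$ by definition.

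\begin{remark}[Scope]
The proof covers all dimensions and all admissible evaluation points, and $r$ need not divide $n$. The upper bound uses the decoder of~\cite{PCR}. The lower bounds hold for every decoder, even one that is given $\vct{w}$.
\end{remark}

\begin{remark}[Comparison with earlier work]
Recovering $\|\vct{c}\|$ from magnitudes of linear measurements is known in frame theory as \emph{norm retrieval}~\cite{Norm}, and both of our pairs of inputs have precedents there. A vector annihilated by all measurements is compared with zero in~\cite[Proposition~3.11]{Proj}. Comparing a sum with a difference is the standard device of real phase retrieval~\cite{BCE}; see also~\cite[Theorem~5.2]{Proj}. For products of two separately encoded matrices, related converses appear in~\cite[Theorem~2]{Entangled} and~\cite[Theorems~1 and~4]{Approx}. The proof below does not depend on any of these results.
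\end{remark}

\section{Polynomially coded regression}\label{sec:PCR}

\subsection{Illustrative example}

Take $n=6$ and $r=3$, with the code from the example in~\cite{PCR}. Let each batch be a single number, with $\vct{X}_0=a$, $\vct{X}_3=b$, and the others zero, and let $\vct{w}=1$. Worker $j$ holds $(j+1)a-jb$ and replies with its square. The master wants $a^2+b^2$, and workers $0,1,2$ provide it through
\begin{align*}
a^2+b^2=4a^2-3(2a-b)^2+(3a-2b)^2.
\end{align*}
Worker $1$ alone would fail whatever it computed, since it stores the same data for $(a,b)=(1,2)$ as for $(0,0)$. Workers $0$ and $1$ together fail because squaring loses a sign: they reply alike to $(1,1)$ and $(1,3)$. The three bounds below generalize these three observations.

\subsection{Description of PCR and its decoding identity}

{\bf The scheme.} Fix distinct reals $\alpha_0,\ldots,\alpha_{k-1}$ and distinct reals $\beta_0,\ldots,\beta_{n-1}$. The two lists may overlap. Put $\vct{X}_i=\vct{0}$ for $i\ge n$, and let $\vct{U}(x)$ be the matrix polynomial of degree less than $k$ with
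\begin{align*}
\vct{U}(\alpha_i)=[\vct{X}_{ri}\;\vct{X}_{ri+1}\;\cdots\;\vct{X}_{ri+r-1}],\qquad 0\le i<k.
\end{align*}
Worker $j$ stores $\vct{U}(\beta_j)$. By Lagrange's formula, its $r$ blocks are fixed linear combinations of the batches. The worker replies with $\vct{f}_j=\vct{h}(\beta_j)\in\mathbb{R}^d$, where $\vct{h}(x)=\vct{U}(x)\vct{U}(x)^\top\vct{w}$. This is the scheme of~\cite{PCR}, with the batches grouped as in~\cite{LCC}.

{\bf Decoding.} Let $\cN$ be any set of $2k-1$ workers, and for $j\in\cN$ let $L_j(x)=\prod_{t\in\cN\setminus\{j\}}\frac{x-\beta_t}{\beta_j-\beta_t}$. Since $\deg\vct{h}\le2k-2$, Lagrange's formula gives $\vct{h}=\sum_{j\in\cN}L_j\vct{f}_j$. Summing the terms of~\eqref{eq:g} in groups of $r$, we obtain
\begin{align}
\vct{g}=\sum_{i=0}^{k-1}\vct{h}(\alpha_i)=\sum_{j\in\cN}\lambda_j\vct{f}_j,\qquad\text{where }\lambda_j=\sum_{i=0}^{k-1}L_j(\alpha_i).\label{eq:decode}
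\end{align}
The weights $\lambda_j$ do not depend on the input, so $\cN$ suffices. Hence $\KP(r)\le2k-1$.

\begin{remark}
Identity~\eqref{eq:decode} is a classical interpolatory quadrature rule. It merges the interpolation, evaluation, and summation steps of~\cite{PCR} into one weighted sum. Decoding by quadrature also appears in~\cite{Ortho}.
\end{remark}

\section{Lower bounds on the recovery thresholds}\label{sec:converse}

Let $\vct{E}\in\mathbb{R}^{d\times\frac mn}$ have a $1$ in its top left corner and zeros elsewhere, and let $\vct{e}$ be its first column. The \emph{scalar input} $\vct{c}\in\mathbb{R}^n$ is given by $\vct{X}_i=c_i\vct{E}$ and $\vct{w}=\vct{e}$. Since $\vct{E}\vct{E}^\top\vct{e}=\vct{e}$, it has $\vct{g}=\|\vct{c}\|^2\vct{e}$.

\subsection{Lower bound on $K^*(r)$}\label{sec:all}

Take any scheme and any set $\cN$ of $k-1$ workers. The homogeneous system
\begin{align*}
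\sum_{i=0}^{n-1}a_{j,s,i}\,c_i=0\qquad(j\in\cN,\ 0\le s<r)
\end{align*}
has $r(k-1)<n$ equations, so it has a solution $\vct{c}\ne\vct{0}$. On both scalar inputs $\vct{c}$ and $\vct{0}$ these workers store only zeros, so their replies agree. The values of $\vct{g}$ are $\|\vct{c}\|^2\vct{e}$ and $\vct{0}$, which differ. Hence $K^*(r)\ge k$.

Together with~\eqref{eq:decode}, this gives both bounds proved in~\cite{PCR}. It remains to check that the threshold of PCR is exact.

\subsection{Lower bound on $\KP(r)$}

Fix a set $\cN$ of $2k-1$ workers, with $L_j$ and $\lambda_j$ as in~\eqref{eq:decode}. Since $\sum_jL_j=1$, we have $\sum_j\lambda_j=k$, so we can choose $j$ with $\lambda_j\ne0$. Split the $2k-2$ linear factors of $L_j$ into two halves to write $L_j=pq$ with $\deg p=\deg q=k-1$. (If $k=1$, then $p=q=1$.) For each of $u=p+q$ and $u=p-q$, take the scalar input with $c_{ri}=u(\alpha_i)$ for $0\le i<k$ and all other coordinates zero. These indices are valid because $r(k-1)<n$. By uniqueness of interpolation, $\vct{U}=u\cdot[\vct{E}\;\vct{0}\;\cdots\;\vct{0}]$, and so $\vct{h}=u^2\vct{e}$. The two polynomials $\vct{h}$ therefore differ by
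\begin{align*}
\big((p+q)^2-(p-q)^2\big)\vct{e}=4L_j\vct{e}.
\end{align*}
Thus the $2k-2$ workers in $\cN\setminus\{j\}$ reply alike to both inputs, while by~\eqref{eq:decode} the values of $\vct{g}$ differ by $4\lambda_j\vct{e}\ne\vct{0}$. Hence $\KP(r)\ge2k-1$, and Theorem~\ref{thm:main} is proved.\hfill$\square$

\begin{remark}[The exact optimum]
In this model $K^*(r)=k$. Indeed, keep the storage of PCR and let worker $j$ reply with $\vct{U}(\beta_j)$ and $\vct{w}$. Any $k$ replies determine $\vct{U}$, hence $\vct{X}$ and $\vct{g}$. The theorem therefore sharpens to $\KP(r)=2K^*(r)-1$. This is the familiar gap between coded storage and coded multiplication (see, e.g.,~\cite{Approx}). It offers no practical improvement on PCR, since each reply now has $rdm/n+d$ entries in place of $d$.
\end{remark}

\end{document}
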